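# A Stein Effect for Generalized Eigen-Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive algorithms for generalized eigen-decomposition are judged against the batch solution: the $p$ principal generalized eigenvectors of two $n\times n$ sample matrices. We show that this standard can itself be beaten, with no prior knowledge of the eigenvectors. First, we give a closed-form correction computed from one QR factorization. For two Gaussian sequences of length $N$, it reduces the expected loss in the trace criterion by a fraction of order $n/N$, *however the true eigenvectors are oriented or conditioned*. We assume that the $p$ leading eigenvalues and the remaining ones lie in two fixed disjoint positive intervals, that each group has variance bounded below, and that $n/N$ is below a constant. No constant depends on $n$ or $p$, so the gain persists when $n$ and $N$ grow in proportion, even for $p=2$. The result extends to Gaussian discriminant and canonical correlation analysis under an explicit condition on the eigenvalues. Second, for two Gaussian sequences with separated groups and small $n/N$, we prove that the order $n/N$ is best possible, and that a single eigenvector allows a uniform gain of only $O(1/N)$. In this model we also show that the batch solution is not minimax for any $N\ge n>p$ and any non-constant spectrum.

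## 1. INTRODUCTION

We ask whether the generalized eigenvectors of two sample matrices are the best estimates of the true ones. The answer comes in two parts. The first constructs a better estimate, which applies to two sequences of random vectors, to linear discriminant analysis (LDA), and to canonical correlation analysis (CCA). The second bounds what any estimate can gain from two Gaussian sequences.

### 1.1 THE BATCH SOLUTION AND EARLIER WORK

Let $A$ and $B$ be real symmetric $n\times n$ matrices, with $B$ positive definite. Let $\Phi=[\phi_1\dots\phi_n]$ satisfy $\Phi^TB\Phi=I$ and $\Phi^TA\Phi=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1\ge\dots\ge\lambda_n$. For an $n\times p$ matrix $W$ of rank $p$, where $1\le p<n$, define

$$J(W)=\mathrm{tr}\big[(W^TBW)^{-1}W^TAW\big],\qquad L(W)=\lambda_1+\dots+\lambda_p-J(W).\tag{1}$$

Both depend only on the span of $W$. For $p=1$, $J$ is a signal-to-interference ratio. For the between-class and mixture scatter matrices $(S_b,S_m)$, it is the LDA criterion. The *risk* of an estimate $W$ is $R(W)=\mathbb E L(W)$.

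The *batch solution* $W_0$ consists of the $p$ principal generalized eigenvectors of the sample matrices $(\hat A,\hat B)$. Chatterjee and Roychowdhury (1996) derived adaptive algorithms for generalized eigenvectors from hetero-associative training. Their application required accuracy from few high-dimensional samples, and they measured accuracy against $W_0$. Later online methods attain its $1/N$ rate for $p=1$ (Bhatia *et al.*, 2018).

Much is known about $W_0$ itself. For CCA, Anderson (1999) gave its large-sample distribution, and Ma and Li (2020) obtained minimax rates up to constant factors. Sample generalized eigenvalues in proportional dimension have been studied in the spiked model, where all but a few $\lambda_j$ are equal (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017). Many shrinkage methods change the sample eigenvalues and keep the eigenvectors (Loh, 1991; Donoho *et al.*, 2018). Others move an eigenvector toward a target, with a gain that depends on the quality of the target (Goldberg and Kercheval, 2023).

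These studies leave open whether $W_0$ can be improved by a margin that holds for every $\Phi$. For ordinary principal components, averaging over the orthogonal group shows that a coordinate-dependent estimate has no worst-case advantage. No such average exists over all nonsingular matrices, and James and Stein (1961) exploited this by estimating a whole covariance matrix through its triangular factor. Their result does not address a loss that sees only a subspace. To our knowledge, no uniform improvement of sample generalized eigenvectors has been published.

### 1.2 UNIFORM IMPROVEMENT AND ITS LIMITS

Sampling noise mixes each leading eigenvector with each trailing one. On average, each such mixing acts as a rotation once the two vectors are suitably rescaled. With one leading eigenvector, a single rescaling serves for all pairs. With two, the required rescalings are generally inconsistent. We measure the inconsistency by a number $\chi(\Lambda)$ and turn it into a reduction of risk.

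The contributions are as follows.

1. Under assumptions A1–A4 (a spectral gap, symmetry and moment conditions on the noise, and $\chi$ bounded below), and for $n/N$ below a constant, an explicit algorithm has risk at most $(1-cn/N)R(W_0)$ for every $\Phi$ (Theorem 1).
2. For two Gaussian sequences with a spectral gap and small $n/N$, no estimate gains uniformly more than a fraction $O(n/N)$. If $\lambda_1=\dots=\lambda_p$, the bound is $O(p/N)$ (Theorem 2).
3. For two Gaussian sequences, $W_0$ is not minimax over $\Phi$ for any $N\ge n$ and any $\Lambda$ that is not a multiple of $I$ (Theorem 3).

For example, take two Gaussian sequences with $\lambda_1=4$, $\lambda_2=3$, and the other eigenvalues divided evenly between 1 and 2. Let $n\to\infty$ with $n/N$ fixed and small. Then the batch solution is asymptotically minimax for $p=1$, while for $p=2$ it is beaten by a fixed percentage at every $\Phi$. We call this a Stein effect, because the gain appears only when several quantities are estimated together.

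The constants are not optimized and may be small. We do not claim that one estimate dominates $W_0$ for all spectra at a fixed $N$.

## 2. A TRIANGULAR CORRECTION OF THE BATCH SOLUTION

Put $q=n-p$. Throughout, $i$ ranges over $1,\dots,p$ and $j$ over $p+1,\dots,n$.

### 2.1 THE NOISE AND ITS INTERACTION

Write the sampling errors as

$$E=(a,b),\qquad a=\Phi^T\hat A\Phi-\Lambda,\qquad b=\Phi^T\hat B\Phi-I.\tag{2}$$

To first order, they tilt $\phi_i$ toward $\phi_j$, and $\phi_j$ toward $\phi_i$, by the amounts

$$\xi_{ji}=\frac{a_{ij}-\lambda_ib_{ij}}{\lambda_i-\lambda_j},\qquad \xi_{ij}=-\frac{a_{ij}-\lambda_jb_{ij}}{\lambda_i-\lambda_j}.\tag{3}$$

In the models considered below there are known polynomials $V$ and $U$ such that

$$N\,\mathbb E(a_{ij}-\lambda_ib_{ij})^2\approx V(\lambda_i,\lambda_j),\qquad N\,\mathbb E\big[(a_{ij}-\lambda_ib_{ij})(a_{ij}-\lambda_jb_{ij})\big]\approx U(\lambda_i,\lambda_j).\tag{4}$$

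For two independent Gaussian sequences, $V(x,y)=x(x+y)$ and $U(x,y)=2xy$.

Let $h=\log(V/U)$ and $h_{ij}=h(\lambda_i,\lambda_j)$. Denote the row, column and overall means of this $p\times q$ array by $h_{i\cdot}$, $h_{\cdot j}$ and $h_{\cdot\cdot}$. Define

$$F_{ij}=h_{ij}-h_{i\cdot}-h_{\cdot j}+h_{\cdot\cdot},\quad d_i=e^{h_{i\cdot}},\quad d_j=e^{h_{\cdot\cdot}-h_{\cdot j}},\quad \chi(\Lambda)=\frac1{pq}\sum_{i,j}F_{ij}^2.\tag{5}$$

Then $V_{ij}/U_{ij}=(d_i/d_j)e^{F_{ij}}$, and every row and column of $F$ sums to zero. Thus $D=\mathrm{diag}(d_1,\dots,d_n)$ is the best common rescaling on the logarithmic scale, and the *interaction* $F$ is what it fails to remove.

### 2.2 THE ALGORITHM

Compute $\hat\Phi=[\hat\phi_1\dots\hat\phi_n]$ and $\hat\Lambda$ from $(\hat A,\hat B)$, with $\hat\Phi^T\hat B\hat\Phi=I$. Evaluate $V$, $U$, $F$ and $D$ at the *sample* eigenvalues. Let $O$ be the orthogonal factor in the QR factorization of $D^{1/2}\hat\Phi^{-1}$. Let $\Pi_k$ be the orthogonal projector onto its first $k$ columns, and put

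$$\bar\Pi=\frac1n\sum_{k=1}^n\Pi_k=\frac1n\,O\,\mathrm{diag}(n,n-1,\dots,1)\,O^T.\tag{6}$$

For a scalar gain $\tau\ge0$, output the matrix $W_\tau$ with columns

$$\mathbf w_i=\hat\phi_i+\tau\sum_j\kappa_{ij}\bar\Pi_{ji}\,\hat\phi_j,\qquad \kappa_{ij}=\frac{(\hat\lambda_i-\hat\lambda_j)F_{ij}}{\sqrt{V_{ij}U_{ij}}\,\cosh(F_{ij}/2)}.\tag{7}$$

If $\hat B$ is not positive definite, or some $V_{ij}$ or $U_{ij}$ is not positive, any output of rank $p$ will do. The cost is $O(n^3)$, as for the batch solution, which is the case $\tau=0$.

## 3. PROOF OF UNIFORM IMPROVEMENT FOR ALG. (7)

The proof has three steps: (1) expanding the risk with dimension-free remainders; (2) computing the term linear in $\tau$; and (3) bounding this term for every $\Phi$. Balancing a divergence term against a quadratic cost is the method of Stein (1981), and is central to the second-order minimax theory of Levit (1980). The use of a chain of nested subspaces is suggested by James and Stein (1961) and by Furstenberg (1963).

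Let $\|\cdot\|$ be the operator norm, and let $\|E\|=\max(\|a\|,\|b\|)$. Put $\eta=n/N\le1$ and $r=\min(p,q)$, so that $rn/2\le pq\le rn$.

**Assumption (A1).** All $\lambda_i$ lie in $I_1$ and all $\lambda_j$ lie in $I_2$. These are fixed disjoint compact intervals, with $I_2$ below $I_1$.

**Assumption (A2).** The law of $(a,b)$ is unchanged when both matrices are conjugated by any diagonal matrix of signs, and $\mathbb E\|E\|^6\le K\eta^3$.

**Assumption (A3).** The polynomials $V$ and $U$ are positive on $I_1\times I_2$, and both relations in (4) hold with error at most $K\eta$.

**Assumption (A4).** $\chi(\Lambda)\ge\chi_0>0$.

The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $I_1,I_2,K,V,U$, and on $\chi_0$ where A4 is used. They never depend on $n$, $p$, $N$ or $\Phi$.

We work in *eigen-coordinates*, replacing each weight vector $\mathbf w$ by $\Phi^{-1}\mathbf w$. The true pencil becomes $(\Lambda,I)$. The sample pencil becomes $(\Lambda+a,I+b)$, with eigenvector matrix $\Psi=\Phi^{-1}\hat\Phi$. Let $Q_k$ be an orthonormal basis for the span of the first $k$ columns of $\Phi^{-1}$. Then $\Pi_k$ projects onto the span of $D^{1/2}\Psi^{-1}Q_k$. We write $[I;Z]$ for the matrix with $I$ stacked above $Z$.

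**Lemma 1.** *Let A1 and A3 hold. There are a constant $\rho\in(0,1)$ and a holomorphic $q\times p$ matrix function $Z(E,\tau)$, defined for complex symmetric $a,b$ and complex $\tau$ with $\|E\|,|\tau|<\rho$, such that $\|Z\|\le1$ and $Z(0,0)=0$. For real arguments, $W_\tau$ and $[I;Z(E,\tau)]$ have the same span.*

**Proof.** Choose $\delta>0$ so that the complex $2\delta$-neighborhoods of $I_1$ and $I_2$ are disjoint. Take it small enough that, on their product, $V$ and $U$ have moduli in $[c,C]$ and arguments in $[-1/10,1/10]$. Let $\mathcal C_1$ and $\mathcal C_2$ be the boundaries of the $\delta$-neighborhoods.

Put $T=(I+b)^{-1}(\Lambda+a)$. For small $\rho$ we have $\|T-\Lambda\|\le C\|E\|\le\delta/2$. Hence $\|(z-T)^{-1}\|\le2/\delta$ on both contours, and they enclose $p$ and $q$ eigenvalues of $T$ respectively. The two spectral projectors $P_1,P_2$ are holomorphic in $E$, and lie within $C\|E\|$ of their values at $E=0$.

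The row mean in (5) extends to the function

$$\frac1q\sum_jh(z,\hat\lambda_j)=\frac1{2\pi\mathrm i\,q}\oint_{\mathcal C_2}h(z,z')\,\mathrm{tr}(z'-T)^{-1}\,dz',$$

which is holomorphic in $(z,E)$. The other two means extend in the same way. Each is an average of values of $h$, so it is bounded and has imaginary part at most $1/5$ in absolute value. Thus $|\mathrm{Im}\,F(z,z')|\le4/5$, and $\cosh(F/2)$ is bounded away from zero. Formulas (5) and (7) therefore define bounded holomorphic functions $\kappa(z,z')$ and $d(z)^{\pm1/2}$, which also depend holomorphically on $E$. Here $d$ is given by one formula near $I_1$ and by the other near $I_2$.

Put $M=(I+b)\,d(T)$, defining $d(T)$ by Cauchy's integral. This matrix is bounded and holomorphic in $E$. At $E=0$ it is diagonal, with entries in $[c,C]$. By Cauchy's estimate it moves by at most $C\|E\|$. After decreasing $\rho$, we therefore have $\|(Q_k^TMQ_k)^{-1}\|\le C$ for all $k$. It follows that

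$$P=\frac1n\sum_kQ_k(Q_k^TMQ_k)^{-1}Q_k^TM,$$

$$\mathcal Y=\frac1{(2\pi\mathrm i)^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}\kappa(z,z')\frac{d(z')^{1/2}}{d(z)^{1/2}}\,(z'-T)^{-1}P\,(z-T)^{-1}\,dz'\,dz$$

are bounded and holomorphic.

For real $E$ we have $T=\Psi\hat\Lambda\Psi^{-1}$ and $M=\Psi^{-T}D\Psi^{-1}$, so $\Psi^{-1}P\Psi=D^{-1/2}\bar\Pi D^{1/2}$. Hence $\Psi^{-1}\mathcal Y\Psi$ has entries $\kappa_{ij}\bar\Pi_{ji}$ in its lower left block, and zeros elsewhere. The span of $W_\tau$ is thus the range of $(I+\tau\mathcal Y)P_1$. The first $p$ columns of this matrix equal $[I;0]+O(\|E\|+|\tau|)$. Define $Z$ as their lower block times the inverse of their upper block, and decrease $\rho$ once more. ∎

For $\|E\|,|\tau|\le\rho/2$, Cauchy's estimates along complex lines give, in operator norm,

$$Z=Z_0(E)+\tau Y(E)+O(\tau^2),\quad Z_0=Z_1+O(\|E\|^2),\quad Y=Y_0+Y_1+O(\|E\|^2).\tag{8}$$

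Here $Y_0$ is a nonrandom matrix of norm at most $C$. The matrices $Z_1$ and $Y_1$ are linear in $E$, with norms at most $C\|E\|$. Also, $Z_0$ is $C$-Lipschitz on this ball. Define

$$\langle Z,Z'\rangle=\mathrm{tr}\,Z^T(Z'\Lambda_1-\Lambda_2Z')=\sum_{i,j}(\lambda_i-\lambda_j)Z_{ji}Z'_{ji},$$

where $\Lambda_1,\Lambda_2$ are the diagonal blocks of $\Lambda$. Since $Z$ has rank at most $r$, we have $|\langle Z,Z'\rangle|\le Cr\|Z\|\|Z'\|$.

**Lemma 2.** *Let A1–A3 hold, and let $0\le\tau\le\rho/2$. Then*

$$R(W_0)=\mathbb E\langle Z_1,Z_1\rangle+O(r\eta^{3/2}),$$
$$R(W_\tau)-R(W_0)=2\tau\,\mathbb E\langle Z_1,Y_1\rangle+O\big(r(\tau^2+\eta^3)\big).$$

**Proof.** If $P$ is the orthogonal projector onto the span of $W$, then $L(W)=\sum_i\lambda_i(1-P_{ii})-\sum_j\lambda_jP_{jj}$. Since $\sum_i(1-P_{ii})=\sum_jP_{jj}\le r$, we always have $0\le L\le Cr$.

From (1),

$$L([I;Z])=\langle Z,Z\rangle-\mathrm{tr}\big[(I+Z^TZ)^{-1}Z^TZ\,Z^T(Z\Lambda_1-\Lambda_2Z)\big].\tag{9}$$

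For $\|Z\|\le1$, the last term is $O(r\|Z\|^4)$, and its derivative in a direction $Z'$ is $O(r\|Z\|^3\|Z'\|)$. On the event $\Omega=\{\|E\|\le\rho/2\}$, substituting (8) gives

$$L(W_0)=\langle Z_1,Z_1\rangle+O(r\|E\|^3),$$
$$L(W_\tau)-L(W_0)=2\tau\langle Z_0,Y_0\rangle+2\tau\langle Z_1,Y_1\rangle+O(r\tau\|E\|^3+r\tau^2).$$

Conjugating $E$ by $\mathrm{diag}(I_p,-I_q)$ preserves its law and the event $\Omega$, and changes the sign of $Z_0$. Hence $\mathbb E[Z_01_\Omega]=0$.

By A2, $\mathbb P(\Omega^c)\le C\eta^3$. On $\Omega^c$, both $\langle Z_1,Z_1\rangle$ and $\langle Z_1,Y_1\rangle$ are $O(r\|E\|^3)$. Take expectations, and use $\mathbb E\|E\|^3\le C\eta^{3/2}$ and $\tau\eta^{3/2}\le\tau^2+\eta^3$. ∎

In the rest of this section, $F$, $D$, $\kappa$ and $\Pi_k$ denote their values at $E=0$. For an orthogonal projector $\Pi$, put

$$\omega_{ij}(\Pi)=\Pi_{ii}+\Pi_{jj}-2\Pi_{ii}\Pi_{jj}-2\Pi_{ij}^2=\big\|(I-\Pi)(e_ie_j^T+e_je_i^T)\Pi\big\|_F^2\ge0.$$

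Let $\bar\omega_{ij}=\frac1n\sum_k\omega_{ij}(\Pi_k)$.

**Lemma 3.** *Let A1–A3 hold. Then $(Z_1)_{ji}=\xi_{ji}$, and*

$$\mathbb E\langle Z_1,Y_1\rangle=-\frac1N\sum_{i,j}F_{ij}\tanh(F_{ij}/2)\,\bar\omega_{ij}+O(r\eta^2).$$

**Proof.** Fix $i,j$, and let $\Xi=\xi_{ji}e_je_i^T+\xi_{ij}e_ie_j^T$. Consider the curve of pencils with eigenvalues $\Lambda$ and eigenvector matrix $\Psi=I+s\Xi$. Its tangent at $s=0$ is $-(\Xi^T\Lambda+\Lambda\Xi,\ \Xi^T+\Xi)$. By (3), this is exactly the part of $E$ in positions $(i,j)$ and $(j,i)$. Along the curve, $Z_0=s\Xi_{21}$, where the subscripts denote blocks. Block-diagonal errors give $Z_0=0$. The first claim follows by linearity.

By the sign symmetry in A2, the product of $\xi_{ji}$ with any entry of $E$ in another position has mean zero. Hence $\mathbb E[\xi_{ji}(Y_1)_{ji}]$ can be computed from the same curve.

Along the curve, $D$ and $\kappa$ are constant. If $H_{ji}=\kappa_{ij}\bar\Pi_{ji}(s)$, then $Z=(s\Xi_{21}+\tau H)(I+\tau s\Xi_{12}H)^{-1}$. Thus $Y=H+O(s^2)$, and it remains to differentiate the projectors.

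The range of each $\Pi=\Pi_k$ is moved by $I+sX+O(s^2)$, where $X=-D^{1/2}\Xi D^{-1/2}$. Therefore $\dot\Pi=(I-\Pi)X\Pi+\Pi X^T(I-\Pi)$, which gives

$$\dot\Pi_{ji}=-\sqrt{d_j/d_i}\;\xi_{ji}\,u-\sqrt{d_i/d_j}\;\xi_{ij}\,u',$$

$$u=\Pi_{ii}(1-\Pi_{jj})-\Pi_{ij}^2,\qquad u'=\Pi_{jj}(1-\Pi_{ii})-\Pi_{ij}^2.$$

Now use (3), A3 and $V_{ij}/U_{ij}=(d_i/d_j)e^{F_{ij}}$ to obtain

$$\mathbb E[\xi_{ji}\dot\Pi_{ji}]=-\frac{\sqrt{V_{ij}U_{ij}}}{N(\lambda_i-\lambda_j)^2}\Big(e^{F_{ij}/2}u-e^{-F_{ij}/2}u'\Big)+O(\eta/N).$$

Since $u+u'=\omega_{ij}(\Pi)$ and $u-u'=\Pi_{ii}-\Pi_{jj}$, the definition of $\kappa_{ij}$ yields

$$(\lambda_i-\lambda_j)\kappa_{ij}\,\mathbb E[\xi_{ji}\dot\Pi_{ji}]=-\frac1N\Big[F_{ij}\tanh(F_{ij}/2)\,\omega_{ij}(\Pi)+F_{ij}(\Pi_{ii}-\Pi_{jj})\Big]+O(\eta/N).$$

The second term in the bracket is the only one whose sign depends on $\Phi$. It vanishes on summing over $i$ and $j$, because the rows and columns of $F$ sum to zero. Averaging over $k$ completes the proof. ∎

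**Lemma 4.** *Let $F$ have zero row and column sums, mean square $\chi$, and entries bounded in absolute value by $f>0$. For every nested chain of orthogonal projectors $\Pi_k$ of ranks $k=1,\dots,n$,*

$$\sum_{i,j}F_{ij}^2\,\bar\omega_{ij}\ge\frac{pq\,\chi^4}{96f^6}.$$

**Proof.** Fix $i$ and a set $\mathcal J$ of $s\ge2$ indices $j$. For a projector $\Pi$, let $x=\Pi_{ii}$, and let $y$ be the mean of $\Pi_{jj}$ over $\mathcal J$. From $\Pi^2=\Pi$ we get $\sum_{j\in\mathcal J}\Pi_{ij}^2\le x(1-x)$. Hence

$$\sum_{j\in\mathcal J}\omega_{ij}(\Pi)\ge s\big[x(1-x)+y(1-y)+(x-y)^2\big]-2x(1-x)\ge s\,y(1-y).$$

Along the chain, starting from $\Pi_0=0$, the values $y_k$ increase from 0 to 1 in steps $\Delta_k\le1/s$. On a step of length $\Delta_k$, the trapezoid rule for $y(1-y)$ has error $\Delta_k^3/6$. Thus

$$\frac16=\int_0^1y(1-y)\,dy\le\frac1s\sum_ky_k(1-y_k)+\frac1{6s^2}.$$

Consequently $n\sum_{j\in\mathcal J}\bar\omega_{ij}\ge s(s-1)/6$, which also holds for $s=0,1$. Apply this to $\mathcal J=\{j:F_{ij}^2>t\}$ and integrate over $t\ge0$:

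$$n\sum_jF_{ij}^2\bar\omega_{ij}\ge\frac16\sum_{j\ne j'}\min(F_{ij}^2,F_{ij'}^2)\ge\frac1{6f^2}\sum_{j\ne j'}F_{ij}^2F_{ij'}^2.$$

Let $\chi_i$ be the mean square of row $i$. The positive entries and the negative entries of this row have the same absolute sum, which is at least $q\chi_i/(2f)$. By Cauchy–Schwarz, each of these two groups has sum of squares at least $q\chi_i^2/(4f^2)$. Keeping only pairs of opposite sign bounds the last display below by $q^2\chi_i^4/(48f^6)$.

Summing over $i$ and using convexity gives $n\sum F_{ij}^2\bar\omega_{ij}\ge pq^2\chi^4/(48f^6)$. Exchanging rows and columns gives the same bound with $p^2q$. Finally, $\max(p,q)\ge n/2$. ∎

Lemmas 2 and 3, with A3, show that for $\eta$ below a constant,

$$c\,r\eta\le R(W_0)\le C\,r\eta.\tag{10}$$

**Theorem 1.** *Let A1–A4 hold. There are constants $t_0,\gamma>0$, independent of $n$, $p$, $N$ and $\Phi$, such that*

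$$R(W_\tau)\le(1-\gamma\tau)\,R(W_0)\qquad\text{whenever}\quad (n/N)^{3/2}\le\tau\le t_0\,n/N.$$

*In particular, if $n/N\le t_0^2$, the gain $\tau=t_0n/N$ reduces the risk by a fraction at least $\gamma t_0\,n/N$.*

**Proof.** The condition on $\tau$ implies $\eta\le t_0^2$, so Lemma 2 and (10) apply for small $t_0$. The $F_{ij}$ are bounded, so $F_{ij}\tanh(F_{ij}/2)\ge cF_{ij}^2$. Also, $\eta^3$ and $\tau\eta^2$ are at most $\tau^2$. Lemmas 2–4 now give

$$R(W_0)-R(W_\tau)\ge c\,\tau\,\frac{pq}N-Cr\tau^2\ge(c/2-Ct_0)\,\tau\,r\eta.$$

Take $t_0\le c/(4C)$ and use (10). ∎

The choice $\tau=(n/N)^{3/2}$ requires no knowledge of the constants, and still gives a uniform improvement once $n/N\le t_0^2$.

## 4. MINIMAX BOUNDS FOR TWO GAUSSIAN SEQUENCES

Let $\mathbf x_k\sim\mathcal N(0,A)$ and $\mathbf y_k\sim\mathcal N(0,B)$, $k=1,\dots,N$, all be independent, with $A$ and $B$ positive definite. Put $\hat A=\frac1N\sum\mathbf x_k\mathbf x_k^T$ and $\hat B=\frac1N\sum\mathbf y_k\mathbf y_k^T$. Whenever A1 is assumed in this section, we take $I_2\subset(0,\infty)$.

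The law of $E$ depends only on $\Lambda$, and so does $R(W_0)$, which we denote by $R_0(\Lambda)$. The minimax risk is

$$R^*(\Lambda)=\inf_W\,\sup_\Phi R(W).$$

The infimum is over all estimates, which may be randomized and may depend on $\Lambda$.

The singular values of an $N\times n$ standard Gaussian matrix, $N\ge n$, lie within $\sqrt n+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Under A1 this gives the moment bound in A2. It also gives $\mathbb P(\|E\|>\epsilon)\le Ce^{-cN}$ for any fixed $\epsilon>0$, once $\eta$ is small. The sign symmetry is immediate.

Since $a_{ij}$ and $b_{ij}$ are independent and centered, with variances $\lambda_i\lambda_j/N$ and $1/N$, A3 holds exactly with $V=x(x+y)$ and $U=2xy$.

For A4, note that $\partial_x\partial_yh=-(x+y)^{-2}$. Hence

$$|h_{ij}-h_{ij'}-h_{i'j}+h_{i'j'}|\ge|\lambda_i-\lambda_{i'}|\,|\lambda_j-\lambda_{j'}|\,/\,(2\lambda_1)^2.$$

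Squaring and averaging over the four indices gives

$$\chi(\Lambda)\ge v_1v_2/(2\lambda_1)^4,\tag{11}$$

where $v_1$ and $v_2$ are the variances of the leading and the trailing eigenvalues. **Theorem 1 therefore applies whenever A1 holds and both variances are bounded below.**

### 4.1 THE LARGEST POSSIBLE GAIN

Call an involution $S$ *$\epsilon$-aligned* if, in eigen-coordinates, its $+1$ and $-1$ eigenspaces are spanned by $W_+=[I;Z_+]$ and $[Z_-;I]$, with $\|Z_\pm\|\le\epsilon$.

**Lemma 5.** *Let A1 hold. There is a constant $\epsilon_0>0$ such that, for every $\epsilon_0$-aligned $S$ and every $W$,*

$$\tfrac12\big[L(W)+L(SW)\big]-L(W_+)\ge0.$$

*If $W=[I;Z]$, the left side is at most $C\|Z-Z_+\|_F^2$.*

**Proof.** Form $\Theta$ from orthonormal bases of the two eigenspaces, chosen so that $\|\Theta-I\|\le C\epsilon_0$. Write $\Theta^T\Lambda\Theta=\mathrm{diag}(A_1,A_2)+A'$ and $\Theta^T\Theta=I+B'$. Here $A'$ and $B'$ have zero diagonal blocks and norms $O(\epsilon_0)$.

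We may take $W=\Theta X$, where $X=[X_1;X_2]$ has orthonormal columns. Put

$$\alpha_0=X^T\mathrm{diag}(A_1,A_2)X,\qquad\alpha=X^TA'X,\qquad\beta=X^TB'X.$$

Then $\|\beta\|\le C\epsilon_0$, and $\|\alpha\|_F,\|\beta\|_F\le C\epsilon_0\|X_2\|_F$. Applying $S$ changes the signs of $\alpha$ and $\beta$. Therefore

$$\tfrac12\big[J(W)+J(SW)\big]=\mathrm{tr}\big[(I-\beta^2)^{-1}(\alpha_0-\beta\alpha)\big]=\mathrm{tr}\,\alpha_0+O\big(\epsilon_0^2\|X_2\|_F^2\big).$$

On the other hand,

$$J(W_+)-\mathrm{tr}\,\alpha_0=\mathrm{tr}\,A_1(I-X_1X_1^T)-\mathrm{tr}\,A_2X_2X_2^T.$$

Both $I-X_1X_1^T$ and $X_2X_2^T$ are positive semidefinite, with trace $\|X_2\|_F^2$. The blocks $A_1,A_2$ are within $C\epsilon_0$ of $\Lambda_1,\Lambda_2$. By A1, the last expression thus lies between $c\|X_2\|_F^2$ and $C\|X_2\|_F^2$. This proves the first claim for small $\epsilon_0$.

For the second claim, $\Theta^{-1}[I;Z]$ has smallest singular value at least $1/2$. Its lower block equals that of $\Theta^{-1}[0;Z-Z_+]$. Hence $\|X_2\|_F\le C\|Z-Z_+\|_F$. ∎

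**Lemma 6.** *Let A1 hold, and put a prior on $\Phi$. Suppose that a data-dependent involution $S$, with a $p$-dimensional $+1$ eigenspace, leaves the posterior invariant under $\Phi\mapsto S\Phi$. Let $\Omega$ be an event on which $S$ is $\epsilon_0$-aligned and $\|E\|\le\rho/2$. Then*

$$R_0(\Lambda)-R^*(\Lambda)\le Cr\,\mathbb E\big[\|Z_0-Z_+\|^21_\Omega\big]+Cr\,\mathbb P(\Omega^c).$$

**Proof.** Expectations now include the prior. The invariance gives $\mathbb EL(W)=\mathbb EL(SW)$ for every estimate $W$. Since $0\le L\le Cr$, the first part of Lemma 5 gives

$$\mathbb EL(W)\ge\mathbb EL(W_+)-Cr\,\mathbb P(\Omega^c).$$

The right side is therefore a lower bound for $R^*(\Lambda)$. The second part of Lemma 5 gives

$$R_0(\Lambda)\le\mathbb EL(W_+)+C\,\mathbb E\big[\|Z_0-Z_+\|_F^21_\Omega\big]+Cr\,\mathbb P(\Omega^c).$$

Subtract, and use $\|Z_0-Z_+\|_F^2\le r\|Z_0-Z_+\|^2$. ∎

**Theorem 2.** *For two Gaussian sequences, let A1 hold and let $n/N$ be below a sufficiently small constant. Then*

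*(a) $R^*(\Lambda)\ge(1-Cn/N)\,R_0(\Lambda)$;*

*(b) if $\lambda_1=\dots=\lambda_p$, as is automatic for $p=1$, then $R^*(\Lambda)\ge(1-Cp/N)\,R_0(\Lambda)$.*

**Proof.** (a) Let $\Phi$ have independent standard Gaussian entries. Its posterior density is proportional to

$$|\det\Phi|^{2N}\exp\Big(-\frac N2\,\mathrm{tr}\big[\Lambda^{-1}\Phi^T\hat A\Phi+\Phi^T(\hat B+I/N)\Phi\big]\Big).$$

Let $S$ be $+1$ on the $p$ principal generalized eigenvectors of $(\hat A,\hat B+I/N)$, and $-1$ on the others. It preserves both quadratic forms and has determinant $\pm1$. It therefore preserves the posterior.

In eigen-coordinates, the modified pencil has error $(a,\ b+\Phi^T\Phi/N)$. Let $\Omega$ be the event that $\|E\|$ and $\|\Phi\|^2/N$ are both below a small constant. Then $\mathbb P(\Omega^c)\le Ce^{-cN}$. On $\Omega$, the involution is $\epsilon_0$-aligned by the projector bounds in the proof of Lemma 1. The Lipschitz property of $Z_0$ gives $\|Z_0-Z_+\|\le C\|\Phi\|^2/N$.

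Since $\mathbb E\|\Phi\|^4\le Cn^2$, Lemma 6 yields $R_0-R^*\le Cr\eta^2$. Now use (10).

(b) Put $X_0=[I;Z_0]$, and let $T_1$ be the upper block of $TX_0$. Then

$$(\Lambda+a)X_0=(I+b)X_0T_1.\tag{12}$$

We first show that $T_1$ concentrates around a scalar matrix. It is bounded and holomorphic in $E$, and equals $\lambda_1I$ at $E=0$. Let $\psi$ be a Lipschitz cutoff equal to 1 on $[0,\rho/4]$ and to 0 beyond $\rho/2$. Put $T'=\psi(\|E\|)(T_1-\lambda_1I)$.

Where $\|E\|\le\rho$, the two standardized Gaussian data matrices have norms at most $C\sqrt N$. Thus $T'$ is a $C/\sqrt N$-Lipschitz function of their entries, from Euclidean norm to operator norm. Since the leading eigenvalues coincide, its law is invariant under orthogonal conjugation. Hence $\mathbb ET'=(\ell-\lambda_1)I$ for a number $\ell$ that does not depend on $\Phi$, and $|\ell-\lambda_1|\le C\sqrt\eta$.

A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$. Apply this to $\mathbf u^TT'\mathbf v$, for $\mathbf u,\mathbf v$ in a $1/4$-net of the unit sphere in $\mathbb R^p$ with at most $9^p$ points. A union bound gives

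$$\mathbb E\|T'-(\ell-\lambda_1)I\|^4\le C(p/N)^2.\tag{13}$$

Next we choose a prior that ties the two precision matrices together, in the spirit of Kiefer and Schwartz (1965). Let $\Delta=\ell\Lambda^{-1}+I$ and $\Phi=O\Delta^{-1/2}$, with $O$ uniform on the orthogonal group. Then $\ell A^{-1}+B^{-1}=I$, and the determinants of $A$ and $B$ are constant. The posterior density of $O$ is therefore proportional to

$$\exp\Big(-\frac N2\,\mathrm{tr}\,A^{-1}(\hat A-\ell\hat B)\Big).$$

Let $S$ be the orthogonal involution that is $+1$ on the $p$ principal ordinary eigenvectors of $\hat A-\ell\hat B$, and $-1$ on the others. It preserves the posterior.

In eigen-coordinates, these are the eigenvectors of $\tilde T=\Delta\big(\Lambda+a-\ell(I+b)\big)$. Put $\epsilon=\|E\|+|\ell-\lambda_1|$, and let $\Omega$ be the event that $\epsilon$ is below a small constant. Again $\mathbb P(\Omega^c)\le Ce^{-cN}$.

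The matrix $\tilde T$ is within $C\epsilon$ of the diagonal matrix $\Delta(\Lambda-\lambda_1I)$. That matrix has a zero upper block, and its other diagonal entries lie in $[-C,-c]$. The contour argument of Lemma 1 gives $\|Z_\pm\|\le C\epsilon$ on $\Omega$.

Let $\mathcal L=[-Z_+\ \ I]$. Its kernel is invariant under $\tilde T$, so $\mathcal L\tilde T=T_2\mathcal L$. Here $T_2$ consists of the last $q$ columns of $\mathcal L\tilde T$, and $\|T_2^{-1}\|\le C$ on $\Omega$. Applying this identity to $X_0$ and using (12),

$$T_2(Z_0-Z_+)=\mathcal L\,\Delta(I+b)X_0\,(T_1-\ell I).$$

Since $\Delta$ is diagonal, $\|\mathcal L\Delta(I+b)X_0\|\le C\epsilon$. Hence $\|Z_0-Z_+\|\le C\epsilon\,\|T_1-\ell I\|$ on $\Omega$. By (13) and Cauchy–Schwarz,

$$\mathbb E\big[\|Z_0-Z_+\|^21_\Omega\big]\le C\eta\,p/N.$$

Lemma 6 and (10) complete the proof. ∎

Thus, under A1 with $v_1$ and $v_2$ bounded below and $n/N$ small, the largest uniform gain $1-R^*/R_0$ has exact order $n/N$, and algorithm (7) attains this order.

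### 4.2 EVERY SAMPLE SIZE

The next result needs neither a spectral gap nor a small $n/N$, but it is not constructive. The reduction to the triangular group is the one used by Giri *et al.* (1963) for Hotelling's test.

**Theorem 3.** *For two Gaussian sequences, let $N\ge n>p\ge1$, and suppose that $\Lambda$ is not a multiple of $I$. Then $R^*(\Lambda)<R_0(\Lambda)$.*

**Proof.** Write $\Sigma=\hat A+\hat B=\Gamma^T\Gamma$, with $\Gamma$ upper triangular with positive diagonal. Put $H=\Gamma^{-T}\hat A\Gamma^{-1}$. Consider the estimates $W=\Gamma^{-1}X$, where $X$ is chosen, possibly at random, from $H$ alone. The batch solution is of this form, with $X$ the $p$ principal eigenvectors of $H$.

Factor $\Phi^{-1}$ as an orthogonal matrix $O$ times an upper triangular matrix with positive diagonal. The risk of these estimates does not depend on the triangular factor, so we take $\Phi^{-1}=O$. With $G=\Gamma O^T$, the estimate in eigen-coordinates is $G^{-1}X$. Below, $J$ refers to the pencil $(\Lambda,I)$.

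By the Wishart density (Muirhead, 1982), the joint density of $(\Sigma,H)$, for $0\prec H\prec I$, is a positive function of $H$ times

$$f_O(\Sigma,H)=(\det\Sigma)^{(2N-n-1)/2}\exp\Big(-\frac N2\,\mathrm{tr}\big[\Lambda^{-1}G^THG+G^T(I-H)G\big]\Big).$$

The loss is bounded and continuous, so each risk is continuous in $O$ by dominated convergence.

Suppose that the theorem is false. The functions $O\mapsto R_0-R(W)$ form a convex set. By compactness of the orthogonal group, none of them is strictly positive everywhere. Separate this set from the open cone of strictly positive continuous functions. We obtain a probability measure $\pi$ on $O$ for which $W_0$ minimizes the average risk among these estimates.

Define

$$\mathcal J(H,X)=\iint J(G^{-1}X)\,f_O(\Sigma,H)\,d\Sigma\,\pi(dO).$$

This is continuous in $H$ and in the span of $X$. If $H$ has distinct eigenvalues, its $p$ principal eigenvectors must maximize $\mathcal J(H,\cdot)$. Otherwise we could improve the estimate on an open set of $H$.

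Now let $H\to\theta I$, where $0<\theta<1$, while keeping arbitrary eigenvectors fixed. It follows that *every* $X$ maximizes $\mathcal J(\theta I,\cdot)$. Hence $\mathcal J(\theta I,X)$ does not depend on $X$.

Put $C_\theta=\theta\Lambda^{-1}+(1-\theta)I$. The total mass of $f_O(\cdot,\theta I)$ does not depend on $O$. After division by this mass, $G^TG=O\Sigma O^T$ is Wishart with $2N$ degrees of freedom and scale $(NC_\theta)^{-1}$. We evaluate the normalized $\mathcal J(\theta I,X)$ in two ways.

First take $X=[e_1\dots e_p]$. Since $\Gamma$ is triangular, $G^{-1}X$ and $OX$ have the same span. The value is $\int J(OX)\,\pi(dO)$, which does not depend on $\theta$.

Second, average over a standard Gaussian $X$. Given $G$, the columns of $G^{-1}X$ are independent Gaussian vectors with covariance $(G^TG)^{-1}$. A standard Wishart matrix is orthogonally invariant. Hence their span is distributed as that of $C_\theta^{1/2}X'$, where $X'$ is a uniformly random $n\times p$ matrix with orthonormal columns.

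Therefore $\mathbb EJ(C_\theta^{1/2}X')$ is constant in $\theta$. Letting $\theta\to0$ and $\theta\to1$ gives

$$\mathbb E\,\mathrm{tr}\big(X'^T\Lambda X'\big)=\mathbb E\,\mathrm{tr}\big[(X'^T\Lambda^{-1}X')^{-1}\big].$$

Complete $X'$ to an orthonormal basis, and write $\Lambda$ in blocks in this basis. The two matrices inside the traces are $\Lambda_{11}$ and $\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$. Equality forces $\Lambda_{12}=0$ almost surely. Every $p$-dimensional subspace is then invariant under $\Lambda$, so $\Lambda$ is a multiple of $I$. This is a contradiction. ∎

## 5. APPLICATION TO LDA AND CCA

We finally verify A2 and A3 for two forms of hetero-association. In both, we assume A1 with $I_1\subset(0,1)$ and $I_2\subset[0,1)$. The number $m$ of outputs is at most a fixed multiple of $n$, and $N\ge m+n$.

**LDA.** Take $N$ independent samples from $m$ Gaussian classes, with fixed class sizes and a common nonsingular covariance. Let $(A,B)=(S_b,S_m)$, weighting the classes by their sizes. Let $(\hat A,\hat B)$ be the sample versions with divisor $N$. With $\Sigma=I-\Lambda$, the canonical form of the multivariate linear model (Muirhead, 1982) is

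$$\Lambda+a=\big(H+N^{-1/2}G_1\Sigma^{1/2}\big)^T\big(H+N^{-1/2}G_1\Sigma^{1/2}\big),$$
$$b=a+e,\qquad e=\Sigma^{1/2}\big(G_2^TG_2/N-I\big)\Sigma^{1/2}.\tag{14}$$

Here $H^TH=\Lambda$, and $G_1,G_2$ are independent standard Gaussian matrices with $m-1$ and $N-m$ rows.

The law of $a$ depends on $H$ only through $H^TH$, which gives the sign symmetry in A2. The Gaussian singular value bound of Section 4 gives the moment condition. With $x=\lambda_i$ and $y=\lambda_j$,

$$N\,\mathbb Ea_{ij}^2=x+y-2xy+O(\eta),\qquad N\,\mathbb Ee_{ij}^2=(1-x)(1-y)+O(\eta).$$

Since $a_{ij}$ and $e_{ij}$ are independent and centered, A3 holds with

$$V=(1-x)(x+y-3xy+x^2y),\qquad U=(1-x)(1-y)(x+y-xy).$$

Both are positive on $I_1\times I_2$; for $V$, note that $x+y-3xy+x^2y=x(1-y)+y(1-x)^2$.

At $y=0$ we have $\partial_x\partial_yh=1$, so the interaction is not identically zero. Suppose that $2\le p\le\min(m,n)-2$. By analyticity, $\chi(\Lambda)>0$ for almost every choice of the $\min(m-1,n)$ eigenvalues that are not forced to vanish.

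**CCA.** Let the pairs $(\mathbf x_k,\mathbf d_k)\in\mathbb R^n\times\mathbb R^m$ be independent zero-mean Gaussian vectors with a common nonsingular covariance. Put $A=\Sigma_{xd}\Sigma_{dd}^{-1}\Sigma_{dx}$ and $B=\Sigma_{xx}$, and use their sample versions. The generalized eigenvalues are the squared canonical correlations.

Conditionally on the $\mathbf d_k$, (14) holds with $m$ rows in $G_1$. Now $H^TH$ is the sample second-moment matrix of $N$ independent $\mathcal N(0,\Lambda)$ vectors. Assumption A2 follows as before, and $N\,\mathbb Ea_{ij}^2$ increases by $xy$. Hence A3 holds with

$$V=(1-x)(x+y-2xy),\qquad U=(1-x)(1-y)(x+y),$$

in agreement with the asymptotic covariances of Anderson (1999). Here

$$\partial_x\partial_yh=(x+y)^{-2}-(x+y-2xy)^{-2}<0\qquad\text{for } xy>0.$$

Thus $\chi(\Lambda)>0$ exactly when neither the leading nor the trailing eigenvalues are all equal.

In both problems, Theorem 1 applies whenever $\chi(\Lambda)\ge\chi_0$ and $n/N$ is small. Algorithm (7) with $\tau=t_0n/N$ then reduces the risk of the classical solution by a fraction at least $cn/N$, for every $\Phi$.
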